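# The Weak Phase Transition of Greedy Algorithms for Joint Sparse Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—We analyze the average case behavior of five greedy algorithms for joint sparse recovery: SIHT, SNIHT, SHTP, SNHTP, and SCoSaMP. The $m\times n$ measurement matrix is Gaussian, the $l$ measurement vectors are noiseless, and $m/n\to\delta$, $k/m\to\rho$. For random sign or random spherical nonzero rows, fixed $l$, and unit step size in SIHT and SHTP, all five algorithms have the weak phase transition $\rho\sim l/(2\log(1/\delta))$ as $\delta\to0$. Below it they converge geometrically. Above it they do essentially no better than the zero matrix for $n^{1/7}$ iterations (assuming $\rho<1/3$ for SCoSaMP). For SHTP and SNHTP with spherical rows, the transition is found uniformly in $l$: as $l+\log(1/\delta)\to\infty$, it is asymptotic to the smaller of one and the root of $1/\rho-\log(1+1/\rho)=2\log(1/\delta)/l$. The converse follows from a bound valid at every $\delta$ and $l$. No method built from $o(n^{1/3})$ matrix–vector products, linear combinations, entrywise products, and entrywise comparisons can pass a barrier that stops Bayes-optimal approximate message passing. This bound requires no continuity of the iteration.**

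***Index Terms*—Compressed sensing, greedy algorithms, multiple measurement vectors, weak phase transition, rank awareness, first order methods**

## I. Introduction

### A. Average Case Recovery of Multiple Measurement Vectors

In the multiple measurement vector (MMV) problem, a matrix $X\in\mathbb R^{n\times l}$ with $k$ nonzero rows must be recovered from $Y=AX$, where $A$ has $m<n$ rows. Blanchard, Cermak, Hanle, and Jing [1] studied simultaneous versions of Iterative Hard Thresholding, Hard Thresholding Pursuit, their normalized variants, and CoSaMP [2], [3], [4]. Their restricted isometry guarantees do not depend on $l$ and cover a very small part of the phase space $(\delta,\rho)=(m/n,k/m)$.

Their experiments show much better behavior. On random problems, each algorithm passes from success to failure along a curve called its *weak phase transition*. The curve rises with $l$. Although the algorithms make no explicit use of the rank of $Y$, three of them outperform the rank aware method RA-SOMP+MUSIC.

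The authors of [1] ask for an explanation of this apparent rank awareness. They also note that an average case theory is missing, and name the non-Lipschitz thresholding step as the obstacle. This article locates the curves asymptotically for Gaussian $A$ and determines their dependence on $l$.

### B. Prior Art and Contributions

Rank aware pursuits were developed in [5], [6], [7]. The Gaussian guarantee in [6] requires $m\gtrsim k(1+l^{-1}\log n)$, which fails under proportional growth with $l$ fixed. Average case gains from multiple vectors were also proved for one-step thresholding and orthogonal matching pursuit [8], and for convex relaxation [9]. Kim and Chung [10] observe that the algorithms of [1] were not known to approach $m=k$, even at full rank. For $l=1$, Cartis and Thompson [11] bounded the weak phase transitions of IHT and NIHT from below.

Exact transitions are known for approximate message passing (AMP) [12], [13]. For a single binary vector, the value $2k\log(n/k)$ appears as the threshold of AMP [14] and in low-degree lower bounds for detection [15]. The work closest to our converse is that of Celentano, Montanari, and Wu [16], [17]. They proved that Bayes-optimal AMP is optimal among first order methods with Lipschitz updates and a number of iterations that stays fixed as $n\to\infty$. The algorithms of [1] are discontinuous, and three of them solve least squares problems exactly. A bound for a fixed number of iterations also cannot exclude slow progress.

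This article contains:

- the leading asymptotics, as $\delta\to0$, of the weak phase transition of all five algorithms, for each $l$ and for sign or spherical rows (Theorem 1(i));
- the transition of SHTP and SNHTP uniformly in $l$ for spherical rows, up to the limit $m=k$ (Theorem 1(ii));
- a limit on all five algorithms at every $\delta$ and $l$, for every row distribution with finite second moment, valid for $n^{1/7}$ iterations (Theorem 2);
- the AMP lower bound for a class of discontinuous methods running for $o(n^{1/3})$ rounds (Theorem 3).

The proof of Theorem 3 starts from Gaussian conditioning, due to Bolthausen [18] and used in [12]. Completing the projected Gaussian vectors with auxiliary variables is a device used by Li and Wei [19]. The new step avoids following the trajectory. Every vector the method can produce lies in one class of small Vapnik–Chervonenkis (VC) dimension, and a single operator norm bound limits the signal available to that class.

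### C. Organization

Section II defines the algorithms and states the main results. Section III compares the algorithms with each other and with RA-SOMP+MUSIC. All proofs are in Appendix A.

## II. Recovery Guarantees

### A. Notation

Row $i$ of $Z$ is $Z_{(i)}$, and $Z_{(S)}$ is obtained by setting the rows outside $S$ to zero. These zero rows are dropped when the dimensions require it. The columns of $A$ indexed by $S$ form $A_S$, and $P_S^\perp$ projects onto the orthogonal complement of their span. We write $\|\cdot\|$ for the Euclidean and spectral norms. Logarithms are natural unless marked otherwise.

Fix $\delta,\rho\in(0,1)$ and $l\ge1$, and put
$$m=\lceil\delta n\rceil,\quad k=\lceil\rho m\rceil,\quad \theta=\delta\rho,\quad \Lambda=\log(1/\delta),\quad \kappa=l/\rho .$$
An event holds *with high probability* if its probability tends to one as $n\to\infty$. This limit is always taken before any limit in $\delta$ or $l$.

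The entries of $A$ are i.i.d. $\mathcal N(0,1/m)$. Independently, $T$ is a uniformly random set of $k$ indices. The rows of $X$ in $T$ are i.i.d. with a law $\pi$ of finite second moment, and the other rows vanish. In the *sign ensemble*, used in the experiments of [1], $\pi$ is uniform on $\{-1,1\}^l$. In the *sphere ensemble*, $\pi$ is uniform on the sphere of radius $\sqrt l$.

### B. Greedy MMV Algorithms

Let $\mathrm{Top}_s(Z)$ index the $s$ rows of $Z$ of largest norm. Ties are broken by the entries of an independent vector $g_0\sim\mathcal N(0,I_n)$. Let $\mathrm{LS}(Q)$ minimize $\|Y-AZ\|_F$ over matrices supported on $Q$. Set $X^0=0$, $T^0=\mathrm{Top}_k(A^*Y)$, and
$$R^j=Y-AX^j,\qquad V^j=X^{j-1}+\omega^jA^*R^{j-1}.$$
Iteration $j\ge1$ of each algorithm is as follows.

- **SIHT, SNIHT:** $T^j=\mathrm{Top}_k(V^j)$ and $X^j=V^j_{(T^j)}$.
- **SHTP, SNHTP:** $T^j=\mathrm{Top}_k(V^j)$ and $X^j=\mathrm{LS}(T^j)$.
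- **SCoSaMP:** $Q^j=T^{j-1}\cup\mathrm{Top}_{2k}(A^*R^{j-1})$ and $U^j=\mathrm{LS}(Q^j)$. Then $T^j$ indexes the $k$ largest rows of $U^j$ within $Q^j$, and $X^j=U^j_{(T^j)}$.

SIHT and SHTP use a fixed step $\omega^j=\omega>0$. The normalized algorithms use
$$\omega^j=\|Z\|_F^2/\|AZ\|_F^2,\qquad Z=(A^*R^{j-1})_{(T^{j-1})}.$$
In SNIHT we take $\omega^j=1$ if $Z=0$. In SNHTP, an exact projection forces $Z=0$ for all $j\ge2$. We therefore allow SNHTP to evaluate this quotient at any nonzero $Z$ supported on $T^{j-1}$, and the results hold for every such choice.

Put $\bar\rho=1/3$ for SCoSaMP, so that its least squares problems are overdetermined when $\rho<\bar\rho$. Put $\bar\rho=1$ for the other algorithms.

### C. Sharp Conditions for Recovery

Define
$$\Phi(\rho)=\frac12\left(\frac1\rho-\log\Big(1+\frac1\rho\Big)\right),$$
and let $\rho_\star=\rho_\star(\delta,l)\in(0,\infty)$ be the unique solution of
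$$l\,\Phi(\rho_\star)=\log(1/\delta).\tag{1}$$

**Definition 1.** *An algorithm* succeeds *at $(\delta,\rho)$ if, with high probability,*
$$\|X^j-X\|_F\le2^{-j}\|X\|_F\quad\text{for all }j\ge2+\log_2k.$$
*It* $\epsilon$-fails *if, with high probability,*
$$\|X^j-X\|_F^2\ge(1-\epsilon)\|X\|_F^2\quad\text{for all }j\le n^{1/7}.$$

**Theorem 1 (Weak Phase Transition).** *Let $0<\epsilon\le1/2$, and let $\omega=1$ in SIHT and SHTP.*

*(i) For each $l$ there is $\delta_0(\epsilon,l)>0$ such that the following holds for $\delta\le\delta_0$, for both ensembles and all five algorithms. The algorithm succeeds if $\rho\le(1-\epsilon)\rho_\star$, and it $\epsilon$-fails if $(1+\epsilon)\rho_\star\le\rho<\bar\rho$.*

*(ii) There is $K(\epsilon)$ such that the following holds whenever $l+\log(1/\delta)\ge K(\epsilon)$. For both ensembles, SHTP and SNHTP succeed if $\rho\le(1-\epsilon)\min\{\rho_\star,1\}$. For the sphere ensemble, all five algorithms $\epsilon$-fail if $(1+\epsilon)\rho_\star\le\rho<\bar\rho$.*

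*In these cases of success, SHTP, SNHTP, and SCoSaMP return $X^j=X$ for all $j\ge2+\log_2k$.*

The failure statements come from a bound that involves no limit in $\delta$ or $l$. Let $x\in\mathbb R^l$ have law $\pi$ with probability $\theta$ and equal zero otherwise. Let $y_\nu=x+\sqrt\nu\,\xi$, where $\xi\sim\mathcal N(0,I_l)$ is independent of $x$, and define
$$\mathrm{mmse}(\nu)=\min_{\|a\|=1}\mathbb E\big(a^*x-\mathbb E[a^*x\mid y_\nu]\big)^2 .$$
We call $\nu>0$ a *barrier* if
$$\mathrm{mmse}(\nu)>\delta\nu.\tag{2}$$
For the two ensembles above, the state evolution of Bayes-optimal AMP is $\nu\mapsto\mathrm{mmse}(\nu)/\delta$. A barrier is thus a noise level below which AMP cannot descend.

**Theorem 2 (Limits of the Greedy Algorithms).** *Let $\delta$, $l$, $\pi$, and $\omega$ be arbitrary, let $\rho<\bar\rho$, and let $\nu$ be a barrier. For each of the five algorithms and each $\epsilon>0$, with high probability,*
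$$\|X^j-X\|_F^2\ge(\mathrm{mmse}(\nu)-\epsilon)\,nl\quad\text{for all }j\le n^{1/7}.$$

Theorem 2 is deduced from a result about a general class of methods.

**Definition 2.** *A* row-wise method *maintains a subspace $\mathcal L_s\subset\mathbb R^n$, starting from $\mathcal L_0=\mathrm{span}\{\mathbf 1,g_0\}$. In round $s$ it does the following.*

1. *It chooses $v^s\in\mathcal L_{s-1}$ and computes $Av^s$.*
2. *It chooses $u\in\mathbb R^m$ and $p,p',p''\in\mathcal L_{s-1}$.*
3. *It forms $\mathcal L_s$ by adjoining $A^*u$, the entrywise product of $p$ and $p'$, and the indicator vector of $\{i:p''_i>0\}$.*

*The method has $h$* exceptional rows *if it may also alter entries of its indicator vectors, in at most $h$ rows over the whole run. All choices are arbitrary measurable functions of $X$, $Y$, $g_0$, and the products already computed.*

Step sizes, thresholds, and momentum coefficients may therefore be tuned with knowledge of $X$.

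**Theorem 3 (Limits of Row-wise Methods).** *Let $\nu$ be a barrier and $\epsilon>0$. Let $q=o(n^{1/3})$ and $h=o(n)$. There are $c>0$ and $n_0$ such that, for $n\ge n_0$, each row-wise method with $h$ exceptional rows satisfies*
$$\|Xa-v\|^2\ge(\mathrm{mmse}(\nu)-\epsilon)\,n\quad\text{for all }v\in\mathcal L_q,\ \|a\|=1,\tag{3}$$
*with probability at least $1-e^{-cn}$. The constants $c$ and $n_0$ do not depend on the method.*

## III. Algorithm Comparison

### A. Weak Phase Transitions

For fixed $l$, equation (1) gives $\rho_\star\sim l/(2\log(1/\delta))$ as $\delta\to0$. In terms of the problem dimensions, the transition is at
$$m\sim\frac{2k\log(n/k)}{l}.$$
Thus $l$ vectors with independent signs reduce the number of measurements per vector by the full factor $l$. The differences between the algorithms that were observed in [1] for Gaussian matrices are of lower order in this limit.

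The gain saturates when $l$ is comparable to $\log(1/\delta)$. We have $\rho_\star\ge1$ exactly when
$$l\ge\frac{2\log(1/\delta)}{1-\log2}\approx6.52\log(1/\delta).\tag{4}$$
If (4) holds and $l$ is large, SHTP and SNHTP succeed with $m/k$ close to one. The required $l$ does not grow with $n$, whereas MUSIC needs rank $k$ [5]. For the sphere ensemble, Theorem 1(ii) shows that the constant in (4) is sharp.

### B. Comparison to Rank Aware Algorithms

RA-SOMP+MUSIC [6], [7] makes $k-l$ greedy selections and completes the support with $l$ indices found by MUSIC. Given the selected set $S$, the next greedy index maximizes $\|B^*A_i\|$ over $i\notin S$. Here $B$ is an orthonormal basis for the range of $P_S^\perp Y$. No selection is ever discarded.

**Proposition 1.** *For either ensemble and all fixed $\delta,\rho\in(0,1)$ and $l$, with high probability RA-SOMP+MUSIC selects an index outside $T$ in its first $\lfloor k/(4l)\rfloor$ steps. It therefore does not recover $X$.*

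Table I collects the results.

| Algorithm | Fixed $l$, $\delta\to0$, either ensemble | $l+\log(1/\delta)\to\infty$, sphere ensemble |
|---|---|---|
| SHTP, SNHTP | $\sim l/(2\log(1/\delta))$ | $\sim\min\{\rho_\star,1\}$ |
| SIHT, SNIHT, SCoSaMP | $\sim l/(2\log(1/\delta))$ | at most $(1+o(1))\rho_\star$ |
| RA-SOMP+MUSIC | $0$ | $0$ |

TABLE I. Weak phase transitions for Gaussian $A$. The first two rows assume $\omega=1$, $\rho<\bar\rho$, and a budget of $n^{1/7}$ iterations.

Two explanations for the experimental ranking were suggested in [1], and both are borne out. Selecting rows by their norms already obtains the factor $l$ (Lemma 5). The first selection still misplaces a small fraction of the support. The five algorithms repair such errors, while a pursuit that never discards an index cannot.

## IV. Conclusion

For Gaussian matrices and sign or spherical rows, the five greedy algorithms share one weak phase transition to leading order as $\delta\to0$, and it is proportional to the number of measurement vectors. For SHTP and SNHTP with spherical rows, equation (1) describes the transition until it reaches $\rho=1$.

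Several questions remain open. At moderate $\delta$ and $l$, Theorem 2 bounds the curves from above but does not locate them. Failure is proved for $n^{1/7}$ iterations and not for all time. Success of SIHT, SNIHT, and SCoSaMP is not proved uniformly in $l$. The subsampled discrete cosine transforms tested in [1] are not covered.

## Appendix A: Proofs of Recovery Guarantees

We use four published facts.

**(F1)** [20] Let $G$ be a $p\times q$ standard Gaussian matrix. With probability at least $1-2e^{-t^2/2}$, we have $\big|\|Gz\|-\sqrt p\big|\le\sqrt q+t$ for all unit vectors $z$.

**(F2)** [21, Prop. A.3] If $2\le|Q|\le m$ and $d=m-|Q|+1$, then $\mathbb P(\sigma_{\min}(A_Q)\le t)\le(emt/d)^d$.

**(F3)** [22, Thm. 2.2] Suppose a family of sets has $D$ real parameters, and membership is a fixed Boolean formula in $s$ polynomial inequalities of degree at most $d$ in the parameters and the point. Then its VC dimension is at most $2D\log_2(8eds)$.

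**(F4)** [23, Chs. 12–13] Consider a family of VC dimension at most $d$ and $N\ge d\geq1$ i.i.d. points. All empirical frequencies are within $t$ of their probabilities, except with probability at most $8(eN/d)^de^{-Nt^2/32}$.

Put $J(t)=(t-1-\log t)/2$. Then $\Phi(\rho)=J(1+1/\rho)$, and $0\le J'\le1/2$ on $[1,\infty)$. The function $\rho\Phi(\rho)$ is decreasing on $(0,\infty)$, and for $\rho\le1$,
$$0.15\,\kappa\le l\Phi(\rho)\le\kappa/2.\tag{5}$$

### A. Technical Lemmas

Consider a row-wise method. Choose orthonormal vectors $u_1,u_2,\dots$ successively, so that the vector multiplied by $A^*$ in round $s$ lies in $\mathrm{span}\{u_1,\dots,u_s\}$. Put $\mathcal V_s=\mathrm{span}\{v^1,\dots,v^s\}$.

**Lemma 1.** *Let $q=o(n)$ and $\epsilon>0$. On an enlarged probability space,*
$$\sqrt m\,A^*u_s=g_s+z_s,\qquad z_s\in\mathrm{range}(X)+\mathcal V_s,\qquad 1\le s\le q,$$
*where $g_1,\dots,g_q$ are i.i.d. $\mathcal N(0,I_n)$ and independent of $(X,g_0)$. For large $n$, with probability at least $1-e^{-cn}$,*
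$$\big\|[z_1|\cdots|z_q]\big\|^2\le(1+\epsilon)\delta n.$$

*Proof:* Apply Gram–Schmidt to the columns of $X$ followed by $v^1,\dots,v^q$. Call the results $w_1,\dots,w_{l+q}$, with $w_r=0$ when a vector depends on its predecessors. Reveal products in the order
$$Aw_1,\dots,Aw_{l+1},\ A^*u_1,\ Aw_{l+2},\ A^*u_2,\ \dots$$
Each direction is determined by $X$, $g_0$, and the earlier products.

Conditionally on the past, the compression of $A$ to the orthogonal complements of the $u$'s and $w$'s used so far has i.i.d. $\mathcal N(0,1/m)$ entries in orthonormal bases. This follows by induction, since each new product reveals one row or column of that compression.

Let $N=(N_{sr})$ be an independent $q\times(l+q)$ standard Gaussian matrix, and put $\alpha_{sr}=\sqrt m\,u_s^*Aw_r$. Define
$$g_s=\sqrt m\,A^*u_s+\sum_{r\le l+s}(N_{sr}-\alpha_{sr})w_r,$$
$$\tilde g_r=\sqrt m\,Aw_r+\sum_{s<r-l}(N_{sr}-\alpha_{sr})u_s .$$
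If $w_r=0$, let $\tilde g_r$ be an independent standard Gaussian vector instead.

Each formula replaces the previously revealed components of a product by unused entries of $N$. Each vector is therefore standard Gaussian conditionally on the past. Hence all these vectors are independent of each other and of $(X,g_0)$.

The vector $z_s=\sum_{r\le l+s}(\alpha_{sr}-N_{sr})w_r$ lies in $\mathrm{range}(X)+\mathcal V_s$. When $w_r\ne0$, the inner product $u_s^*\tilde g_r$ equals $\alpha_{sr}$ for $r\le l+s$, and equals $N_{sr}$ otherwise. Consequently
$$z_s=\sum_{r=1}^{l+q}(u_s^*\tilde g_r-N_{sr})\,w_r .$$
It follows that $\|[z_1|\cdots|z_q]\|\le\|[\tilde g_1|\cdots|\tilde g_{l+q}]\|+\|N\|$. Apply (F1) to both terms, with $t$ a small multiple of $\sqrt m$. ∎

For $C=[c_1|\cdots|c_q]\in\mathbb R^{l\times q}$, define a class $\mathcal F(C)$ of functions of $(x,\gamma_0,\dots,\gamma_q)\in\mathbb R^{l+q+1}$ as follows. Begin with the list $1,\gamma_0$. At stage $s$, take any three linear combinations $L,L',L''$ of the current list and append
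$$\gamma_s+c_s^*x,\qquad LL',\qquad \mathbf 1\{L''>0\}.$$
The class consists of all linear combinations of all lists obtainable in $q$ stages. Given $g_0,\dots,g_q\in\mathbb R^n$, write $f_i=f(X_{(i)},g_{0,i},\dots,g_{q,i})$.

**Lemma 2.** *Let $g_0,\dots,g_q$ be i.i.d. $\mathcal N(0,I_n)$ and independent of $X$. Let $q=o(n^{1/3})$, $h=o(n)$, and $\nu,\epsilon>0$. For large $n$, with probability at least $1-e^{-cn}$,*
$$\sum_{i\notin E}\big((Xa)_i-f_i\big)^2\ge(\mathrm{mmse}(\nu)-\epsilon)\,n$$
*simultaneously for all $\|C\|^2\le1/\nu$, all $f\in\mathcal F(C)$, all $\|a\|=1$, and all $|E|\le h$.*

*Proof:* We first bound the population error. Let the $\gamma_s$ be standard Gaussian and independent of each other and of $x$. Fix $\|C\|^2\le1/\nu$. Jointly with $x$, the vector $(\gamma_s+c_s^*x)_{s=1}^q$ has the law of
$$C^*y_\nu+(I-\nu C^*C)^{1/2}\gamma',$$
where $\gamma'$ is an independent standard Gaussian vector. Thus no function of this vector and $\gamma_0$ estimates $a^*x$ with mean squared error below $\mathrm{mmse}(\nu)$.

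Let $[\cdot]_M$ denote clipping to $[-M,M]$, and put $\ell=\min\{(a^*x-f)^2,4M^2\}$. Since $\ell\ge([a^*x]_M-[f]_M)^2$, the preceding observation applied to $[f]_M$ gives
$$(\mathbb E\ell)^{1/2}\ge\mathrm{mmse}(\nu)^{1/2}-\big(\mathbb E\|x\|^2\mathbf 1\{\|x\|>M\}\big)^{1/2}.$$
Fix $M$ so large that $\mathbb E\ell\ge\mathrm{mmse}(\nu)-\epsilon/3$ for all such $C$, $f$, and $a$.

Next consider all sets $\{(a^*x-f)^2>t\}$. Treat $a$, $t$, $C$, and the coefficients defining $f$ as parameters; there are $O(q^2)$ of them. Once the values of the $q$ indicators are fixed, every function in the list is a polynomial of degree $2^{O(q)}$. Membership is therefore a Boolean formula in at most $(q+1)2^q$ polynomial inequalities. By (F3), the VC dimension is $O(q^3)=o(n)$.

Condition on $T$, and apply (F4) separately to the rows in $T$ and the rows outside $T$. Integrating over $t\in[0,4M^2]$ and using $k/n\to\theta$, we obtain
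$$n^{-1}\sum_i\ell_i\ge\mathbb E\ell-\epsilon/3$$
for all parameters, with probability at least $1-e^{-cn}$. Removing the rows in $E$ costs at most $4M^2h/n=o(1)$. ∎

The next lemma allows an exact projection to be replaced by an approximate one.

**Lemma 3.** *Fix $\lambda\in(0,1)$, let $\log^2n\le b\le\sqrt n$, and put $\eta=e^{-b}$. There is $C_0=C_0(\delta,\lambda)$ such that the following hold with high probability.*

*(i) $\|X\|_F\le n$, $\|A\|\le C_0$, and $\sigma_{\min}(A_Q)\ge1/C_0$ whenever $0<|Q|\le\lambda m$.*

*(ii) Let $S\subset Q$ be any sets with $|Q|\le\lambda m$ and $\|X_{(Q^c)}\|\ge1$. Put $U=\mathrm{LS}(Q)$ and $R=Y-AU_{(S)}$. Every interval of length $2\eta$ contains at most $27n/b$ of the numbers*
$$\|U_{(i)}\|\ \ (i\in Q),\qquad\|(A^*R)_{(i)}\|\ \ (i\notin S).$$

*Proof:* Part (i) follows from Markov's inequality, (F1), and (F2), with a union bound over at most $2^n$ sets. On this event, all numbers in (ii) are $O(n)$.

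Call a random matrix with at most $n$ rows *diffuse* if it has the law of $Z_0+n^{-2}\gamma a^*$. Here $a$ is a fixed unit vector and $\gamma$ is a standard Gaussian vector independent of $Z_0$. Given $Z_0$, the rows are independent, and the squared norm of row $i$ is quadratic in $\gamma_i$ with leading coefficient $n^{-4}$. That norm lies in a fixed interval of length $5\eta$ below $2n^2$ with probability at most $9n^3\sqrt\eta\le\eta^{1/3}$. Hence the probability that more than $9n/b$ rows do so is at most
$$2^n\eta^{3n/b}=2^ne^{-3n}.\tag{6}$$

Condition on $X$ and fix $S\subset Q$. Put $D=Q\setminus S$ and $W=AX_{(Q^c)}$, so that $W$ is independent of $A_Q$. Then
$$U_{(Q)}=X_{(Q)}+A_Q^\dagger W,\qquad R=P_Q^\perp W+A_DU_{(D)},\qquad A_D^*R=A_D^*A_DU_{(D)}.$$
Let $a$ be a leading right singular vector of $X_{(Q^c)}$. Then $Wa\sim\mathcal N(0,\sigma^2I/m)$ with $\sigma\ge1$, independently of $W(I-aa^*)$.

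Condition on an $A_Q$ with singular values in $[1/C_0,C_0]$. Both $U_{(Q)}a$ and $A_D^*Ra$ are Gaussian with covariance at least $C_0^{-6}I/m$. So $U_{(Q)}$ and $A_D^*R$ are diffuse.

For the remaining rows, note that $\|R\|\ge\|P_Q^\perp Wa\|$. The lower tail of the chi-square law shows that this is at least $1/n$, except with probability $e^{-\Omega(n\log n)}$.

Let $B$ be an orthonormal basis for the range of the block $X_{(Q^c)}$. Let $A'$ be an independent copy of $A$, the same for all $Q$. The Gaussian matrix
$$\tilde A=A_{Q^c}(I-BB^*)+A'_{Q^c}BB^*$$
is independent of $(A_Q,W)$, and
$$A_{Q^c}^*R=\tilde A^*R+B\Theta,\qquad\Theta=B^*(A_{Q^c}-A'_{Q^c})^*R .$$
On the event in (i) and the event $\|A'\|\le C_0$, we have $\|\Theta\|_F\le n^2$. The ball of such matrices has an $\eta$-net with at most $\eta^{-2l^2}$ points. For each net point $\Theta_0$, the matrix $\tilde A^*R+B\Theta_0$ is diffuse conditionally on $(A_Q,W)$, provided $\|R\|\ge1/n$.

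Moving to a net point changes each row norm by at most $\eta$. It therefore suffices to consider at most $\eta^{-2}$ intervals of length $5\eta$ with endpoints in $\eta\mathbb Z$. There are at most $3^n$ pairs $(S,Q)$, each with three blocks of rows. By (6), the total failure probability is at most $6^ne^{-3n+O(\sqrt n)}+o(1)=o(1)$. ∎

In the remaining lemmas, $X$ comes from the sign or sphere ensemble and $0<\epsilon\le1/2$.

**Lemma 4.** *Suppose $(1+\epsilon)l\Phi(\rho)\le\Lambda$ and $\Lambda\ge\Lambda_0$. Then there is a barrier $\nu$ with $\mathrm{mmse}(\nu)\ge(1-\epsilon/2)\theta$. Here $\Lambda_0$ depends only on $\epsilon$ for the sphere ensemble, and on $(\epsilon,l)$ for the sign ensemble.*

*Proof:* Put $\gamma=\epsilon/24$, $\nu=(1-\gamma)\rho$, and $t=1+1/\nu+\gamma\Lambda/l$. By (5), $l\le\kappa\le7\Lambda$. Hence $l/\nu\le14\Lambda$, $lt\le22\Lambda$, and
$$lJ(t)\le l\Phi(\rho)+8\gamma\Lambda\le(1-\epsilon/3)\Lambda.\tag{7}$$

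Let $\mathbb P_1$ and $\mathbb P_0$ be the laws of $y=y_\nu$ given $x\ne0$ and $x=0$. Put $L=d\mathbb P_1/d\mathbb P_0$ and $p(y)=\mathbb P(x\ne0\mid y)$. For $\delta\le1/2$ we have $p\le2\delta L$. By symmetry, the error covariance is a multiple of the identity, so
$$\theta-\mathrm{mmse}(\nu)=l^{-1}\mathbb E\|\mathbb E[x\mid y]\|^2\le\mathbb Ep^2=\theta\,\mathbb E_1p.\tag{8}$$
Under $\mathbb P_1$, the variable $\|y\|^2/\nu$ has mean $l+l/\nu$ and variance $2l+4l/\nu\le70\Lambda$. Thus $\|y\|^2/\nu\le lt$ except with probability at most $70/(\gamma^2\Lambda)$. We bound $L$ on this event.

For the sphere ensemble, $L$ is an increasing function of $\|y\|$ and $\mathbb E_0L=1$. Therefore $L\le1/\mathbb P(\chi^2_l\ge lt)$. Integrating the chi-square density over $[lt,lt+1]$ and using Stirling's formula gives
$$\mathbb P(\chi_l^2\ge lt)\ge c\,(lt)^{-1}e^{-lJ(t)}$$
with an absolute $c>0$. By (7), $p=O(\Lambda e^{-\epsilon\Lambda/3})$, uniformly in $l$.

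For the sign ensemble,
$$L\le e^{\|y\|^2/(2\nu)}\le e^{lt/2}=(et)^{l/2}e^{lJ(t)},$$
so $p\le2(22e\Lambda)^{l/2}e^{-\epsilon\Lambda/3}$.

In both cases $\mathbb E_1p\le\gamma/2$ for large $\Lambda$. By (8), $\mathrm{mmse}(\nu)\ge(1-\gamma/2)\theta>\delta\nu$. ∎

**Lemma 5.** *There are $c_\epsilon,\kappa_\epsilon>0$ such that, if $l\Phi(\rho)\ge(1+\epsilon)\Lambda$ and $\kappa\ge\kappa_\epsilon$, then $|T\setminus T^0|\le e^{-c_\epsilon\kappa}k$ with high probability.*

*Proof:* Let $P$ project onto the range of $X$. Given $X$, the matrix $A(I-P)$ is independent of $Y$. Therefore
$$A^*Y=X(X^*X)^{-1}Y^*Y+(I-P)G\,(Y^*Y/m)^{1/2},$$
where $G$ is standard Gaussian and independent of $(X,Y)$. Both $X^*X/k$ and $Y^*Y/k$ converge in probability to $I$. Hence $\|A^*Y-X-\sqrt\rho\,G\|_F^2/n\to0$ in probability.

Put $\gamma=\epsilon/20$, $t=(1-\gamma)(1+1/\rho)$, and $\tau^2=\rho lt$. Call a row of $A^*Y$ *bad* if it lies in $T$ and has norm at most $\tau$, or lies outside $T$ and has norm above $\tau$. Pair the indices of $T\setminus T^0$ with those of $T^0\setminus T$. Each pair contains a bad row. The number of bad rows, divided by $k$, converges in probability to
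$$\mathbb P\big(\|x+\sqrt\rho\,\xi\|\le\tau\mid x\ne0\big)+\frac{1-\theta}{\theta}\,\mathbb P(\chi^2_l>lt).$$

The first event requires $2\sqrt\rho\,x^*\xi\le-\gamma l/2$ or $\rho(\|\xi\|^2-l)\le-\gamma l/2$. Its probability is at most $2e^{-\gamma^2\kappa/32}$.

For the second term, use $\mathbb P(\chi_l^2>lt)\le e^{-lJ(t)}$ and $lJ(t)\ge l\Phi(\rho)-\gamma\kappa$. By (5), $l\Phi(\rho)-\Lambda\ge\epsilon\kappa/10$, and also $1/\theta\le\kappa e^\Lambda$. The second term is thus at most $\kappa e^{-\epsilon\kappa/20}$. ∎

**Lemma 6.** *Let $0<\beta<1$, and suppose $\zeta^2:=\beta\rho\log(e/(\beta\theta))\le1$. There is an absolute constant $C$ such that, with high probability, the following hold for all $|B|\le\beta k$ and all $|S|=k$ with $|S\setminus T|\le\beta k$. Write $\Delta=T\setminus S$ and $D=\Delta\cup(B\setminus S)$.*

*(i) The singular values of $A_{T\cup B}$ are within $\sqrt\rho+C\zeta$ of one.*

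*(ii) $\|(A_S^\dagger A_\Delta)_{(B\cap S)}\|\le C\zeta\|A_S^\dagger\|$.*

*(iii) $\|A_D^*P_S^\perp A_D-(1-\rho)I\|\le C\zeta$.*

*Proof:* There are at most $\exp((3\zeta^2+o(1))m)$ pairs $(S,B)$, and $\beta k/m\le\zeta^2+o(1)$. Apply (F1) with $t=3\zeta\sqrt m$ and take a union bound. This gives (i) directly.

For (ii) and (iii), first condition on $A_S$, which is independent of $A_D$. In (ii), the rows of $A_S^\dagger$ indexed by $B\cap S$ span a space of dimension at most $\beta k$. Apply (F1) to the projection of $A_\Delta$ onto that space. In (iii), $\sqrt m\,P_S^\perp A_D$ is an $(m-k)\times|D|$ standard Gaussian matrix in suitable coordinates. ∎

Under the hypotheses of Lemma 5, we have $\Lambda\le\kappa/2$ and $1/\rho\le\kappa$. The choice $\beta_0=e^{-c_\epsilon\kappa}$ in Lemma 6 then gives
$$\zeta_0^2\le e^{-c_\epsilon\kappa}\big(1+c_\epsilon\kappa+\kappa/2+\log\kappa\big).\tag{9}$$

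### B. Algorithm Specific Theorems

In this subsection, $X$ comes from either ensemble, $\omega=1$, and $l\Phi(\rho)\ge(1+\epsilon)\Lambda$.

**Theorem 4 (SHTP and SNHTP).** *Suppose $\rho\le1-\epsilon$ and $\kappa$ exceeds a constant depending only on $\epsilon$. Then with high probability $X^j=X$ for all $j\ge2+\log_2k$.*

*Proof:* Work on the events of Lemmas 5 and 6 with $\beta=\beta_0$. By (9), $\zeta_0$ is as small as we wish. Since $T^1=T^0$, we have $|T\setminus T^1|\le\beta_0k$.

Suppose $S=T^j$ misses $d=|\Delta|$ rows of $T$, where $1\le d\le\beta_0k$. By Lemma 6(i), the quantities $\|A_S^\dagger\|$, $\omega^{j+1}$, and $1/\omega^{j+1}$ are bounded in terms of $\epsilon$. The rows of $V^{j+1}$ in $S$ are those of $X_{(S)}+A_S^\dagger A_\Delta X_{(\Delta)}$. Its other rows are those of $\omega^{j+1}A^*P_S^\perp A_\Delta X_{(\Delta)}$. Lemma 6(ii) and (iii) give
$$V^{j+1}=X_{(S)}+\omega^{j+1}(1-\rho)X_{(\Delta)}+N,$$
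where $\|N_{(B)}\|_F^2\le C_\epsilon\zeta_0^2\,ld$ for all $|B|\le\beta_0k$.

Put $\mu=\min\{1,\omega^{j+1}(1-\rho)\}$. The matrix $V^{j+1}-N$ vanishes outside $T$, and its rows in $T$ have norm at least $\mu\sqrt l$. Call row $i$ bad if $\|N_{(i)}\|\ge\mu\sqrt l/2$.

If more than $d/2$ rows were bad, we could take $\lfloor d/2\rfloor+1\le d$ of them as $B$. This would give $\mu^2/8\le C_\epsilon\zeta_0^2$, which is false for large $\kappa$. Pairing missed and wrongly selected rows as in Lemma 5 now yields $|T\setminus T^{j+1}|\le d/2$.

Hence $T^j=T$ once $j\ge2+\log_2k$. Then $X^j=X$, which is a fixed point. ∎

**Theorem 5 (SIHT, SNIHT, and SCoSaMP).** *There is $\rho_0(\epsilon,l)>0$ such that these three algorithms succeed when $\rho\le\rho_0$. For SCoSaMP, with high probability $X^j=X$ for all $j\ge2+\log_2k$.*

*Proof:* Below, $C_l$ denotes constants that depend only on $l$. Since $\rho\Lambda\le l/2$, there are at most $e^{(2l+5)m}$ sets of size $4k$. By (F1) and (F2), with high probability,
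$$C_l^{-1}\le\sigma_{\min}(A_Q)\le\|A_Q\|\le C_l\quad\text{whenever }0<|Q|\le4k.\tag{10}$$

Apply Lemma 6(i) with $\beta=\beta_0$ and with $\beta=\sqrt\rho$. For small $\rho$, the first choice has $\zeta^2\le\rho$ by (9). The second has $\zeta^2\le(l/2+2)\sqrt\rho$. Thus, for $Q\supset T$,
$$\|A_Q^*A_Q-I\|\le\begin{cases}C\sqrt\rho,&|Q\setminus T|\le\beta_0k,\\ C_l\,\rho^{1/4},&|Q\setminus T|\le\sqrt\rho\,k.\end{cases}\tag{11}$$
Every missed row contributes $l$ to the squared error. So for $j\geq 1$,
$$|T^j\setminus T|=|T\setminus T^j|\le\|X^j-X\|_F^2/l.\tag{12}$$

*SIHT and SNIHT.* Let $Q=T\cup T^j\cup T^{j+1}$. The matrix $X^{j+1}$ is a best $k$-row sparse approximation of $V^{j+1}_{(Q)}$. As in [1, Thm. 2], this gives
$$\|X^{j+1}-X\|_F\le2\|I-\omega^{j+1}A_Q^*A_Q\|\,\|X^j-X\|_F.\tag{13}$$
For $j=0$ we have $T^1=T^0$. Lemma 5 and the first case of (11) give $|\omega^1-1|\le C'\sqrt\rho$. Then (13) gives $\|X^1-X\|_F^2\le C_1\rho kl$ with an absolute constant $C_1$. We require $C_1\rho\le1/4$.

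Suppose $\|X^j-X\|_F^2\le C_1\rho kl$. By (12) and (11), $|\omega^{j+1}-1|\le C_l\rho^{1/4}$. By (10), (12), and (13), $|Q\setminus T|\le C_l\rho k\le\sqrt\rho\,k$. The second case of (11) therefore applies to $Q$, and the factor in (13) is at most $1/2$. Induction gives $\|X^j-X\|_F\le2^{-j}\|X\|_F$ for all $j$.

*SCoSaMP.* Put $d_j=|T\setminus Q^j|$, so that $d_1\le\beta_0k$. Suppose $d_j\le\beta_0k$, and let $E=X-X^j$. By (10),
$$\|E\|_F^2\le4\|U^j-X\|_F^2\le C_l\,l\,d_j.\tag{14}$$
By (12), the second case of (11) applies to $T\cup T^j$.

By (10), the $2k$ largest rows of $A^*R^j=A^*AE$ have total squared norm at most $C_l\|E\|_F^2$. Every other row thus has squared norm at most $C_l\,l\beta_0\le l/4$.

If $i\in T\setminus Q^{j+1}$, then $E_{(i)}=X_{(i)}$, and row $i$ of $A^*AE$ was not selected. Hence row $i$ of $(A^*A-I)E$ has norm at least $\sqrt l/2$. Summing over these rows and using (11) and (14),
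$$l\,d_{j+1}/4\le C_l\sqrt\rho\;l\,d_j .$$
For small $\rho$ this gives $d_{j+1}\le d_j/2$. Once $d_j=0$, (14) gives $X^j=X$. ∎

### C. Proof of Main Results

*Proof of Theorem 3:* By (2), we may decrease $\epsilon$ so that $(1+\epsilon)\delta\nu\le\mathrm{mmse}(\nu)-\epsilon$. Work on the events of Lemmas 1 and 2, whose probability bounds do not depend on the method. Let $E$ be the set of all exceptional rows of the run.

By Lemma 1, there are $c_s\in\mathbb R^l$ with $z_s-Xc_s\in\mathcal V_s$. Thus
$$\sqrt m\,A^*u_s-(g_s+Xc_s)\in\mathcal V_s\subset\mathcal L_{s-1}.$$
Put $C_s=[c_1|\cdots|c_s|0|\cdots|0]$. All other operations of the method act entrywise. By induction on $s$, every $v\in\mathcal L_s$ therefore agrees outside $E$ with $(f_i)_{i\le n}$ for some $f\in\mathcal F(C_s)$. The parameters of $f$ are random, which is allowed because Lemma 2 holds for all parameters at once.

We show by induction that $\|C_s\|^2\le1/\nu$. This holds for $C_0=0$. If it holds for $s-1$, then Lemma 2 gives (3) for all $v\in\mathcal L_{s-1}$, and in particular for all $v\in\mathcal V_s$. Let $P$ project onto $\mathcal V_s^\perp$. Then
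$$\sigma_{\min}(PX)^2\ge(\mathrm{mmse}(\nu)-\epsilon)n,\qquad PX[c_1|\cdots|c_s]=P[z_1|\cdots|z_s].$$
Lemma 1 now yields
$$\|C_s\|^2\le\frac{(1+\epsilon)\delta}{\mathrm{mmse}(\nu)-\epsilon}\le\frac1\nu .$$
This completes the induction. Applying Lemma 2 with $C_q$ proves (3). ∎

*Proof of Theorem 2:* A row-wise method can form the squared row norms of a matrix with columns in $\mathcal L_s$ in $l$ rounds. Adding a small multiple of $g_0$ and subtracting a suitable multiple of $\mathbf 1$ produces the indicator of the $p$ largest rows, for any $p$. The same can be done within a set whose indicator is available. Restriction to such a set is an entrywise product.

Each iteration of SIHT or SNIHT, including its step size, therefore takes $O(l)$ rounds. For these two algorithms, the result follows by summing (3) over the coordinate vectors $a$.

For the other three algorithms, put
$$t=\lfloor n^{1/7}\rfloor,\qquad b=t\log^2n,\qquad\eta=e^{-b}.$$
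Choose $\lambda<1$ above $3\rho$ for SCoSaMP, and above $\rho$ otherwise. Work on the event of Lemma 3.

Each iteration makes at most two selections. A selection takes, for some $p$, the $p$ largest members of one of the two lists in Lemma 3(ii). In SHTP and SNHTP, the rows of $A^*R^j$ in $T^j$ vanish. So for every positive step size, $T^{j+1}$ is the union of one selection from each list, with $S=Q=T^j$. In SCoSaMP, $T^j$ is a selection from the first list and $Q^{j+1}\setminus T^j$ is a selection from the second, with $S=T^j$ and $Q=Q^j$. The initial selection has $S=Q=\emptyset$.

We simulate the algorithm by row-wise methods. Replace $\mathrm{LS}(Q)$ by $O(b)$ steps of
$$Z\leftarrow Z+C_0^{-2}\big(A^*(Y-AZ)\big)_{(Q)},$$
starting at zero. By Lemma 3(i), this computes $U$ and $A^*R$ to within $\eta/2$ in Frobenius norm. A selection made from the approximate norms can differ from the exact one only at rows whose exact norm is within $\eta$ of the $p$th largest. As long as $\|X_{(Q^c)}\|\ge1$, Lemma 3(ii) bounds the number of these rows by $27n/b$.

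An *advice string* specifies, for each of at most $2t$ selections, the number $p$ and at most $27n/b$ rows whose membership is to be reversed. Each fixed string defines a row-wise method with $O(tb)=o(n^{1/3})$ rounds and $O(tn/b)=o(n)$ exceptional rows. The number of strings is at most
$$(n+1)^{2t(27n/b+1)}=e^{O(n/\log n)}.$$
By Theorem 3 and a union bound, with high probability (3) holds for all these methods at once. We use it with $\epsilon/2$ in place of $\epsilon$, and may assume $\epsilon<\mathrm{mmse}(\nu)$.

One string reproduces the sets of the exact algorithm up to iteration $t$, or up to and including the first projection set with $\|X_{(Q^c)}\|<1$. In the second case, Lemma 3(i) gives $\|\mathrm{LS}(Q)-X\|_F=O(1)$. The simulated projection would then violate (3), so this case does not occur.

Thus every $X^j$ with $j\le t$ is within $\eta$ of a matrix whose columns satisfy (3). Summing over the columns completes the proof. ∎

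*Proof of Theorem 1:* Since $\rho\Phi(\rho)$ is decreasing, equation (1) gives
$$\rho\le(1-\epsilon)\rho_\star\ \Longrightarrow\ l\Phi(\rho)\ge(1+\epsilon)\Lambda,$$
$$\rho\ge(1+\epsilon)\rho_\star\ \Longrightarrow\ (1+\epsilon)\,l\Phi(\rho)\le\Lambda .$$

In the first case, (5) gives $\kappa\ge\max\{l,2\Lambda\}$. Theorem 4 then proves success in (ii). For fixed $l$, we also have $\rho\le l/(2\Lambda)\to0$ as $\delta\to0$. Theorems 4 and 5 therefore prove success in (i).

In the second case, (5) gives $\Lambda\ge0.15\,l$. So $\Lambda$ is large under the hypothesis of either part, and Lemma 4 supplies a barrier with $\mathrm{mmse}(\nu)\ge(1-\epsilon/2)\theta$. Apply Theorem 2 with tolerance $\epsilon\theta/4$, and use $\|X\|_F^2=kl=(\theta+o(1))nl$. ∎

*Proof of Proposition 1:* Put $p=\lfloor k/(4l)\rfloor$, and run the greedy stage using only the columns in $T$. Let $S_j$, $R_j$, and $B_j$ be its selected sets, residuals, and orthonormal bases.

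With high probability, $X^*X\succeq(3k/4)I$, the singular values of $A_T$ lie in $[c,3]$ for some $c=c(\rho)>0$, and all columns of $A$ have squared norm at most $2$. For $j\le p$,
$$R_j^*R_j\succeq c^2X_{(T\setminus S_j)}^*X_{(T\setminus S_j)}\succeq c^2(3k/4-jl)I\succeq(c^2k/2)I .$$
Also $R_0^*R_0\preceq9klI$. Hence $\det(R_p^*R_p)/\det(R_0^*R_0)$ is bounded below by a positive constant.

The restricted run is independent of the $n-k$ columns outside $T$. Gaussian tails show that, with high probability, for every $j<p$ one of these columns satisfies $\|B_j^*A_i\|^2\ge(\log n)/m$.

If the unrestricted run makes no error in its first $p$ steps, it coincides with the restricted run. Each selected column $A_i$ must then satisfy the same inequality. With $w=P_{S_j}^\perp A_i/\|P_{S_j}^\perp A_i\|$ we have $R_{j+1}=(I-ww^*)R_j$, so
$$\frac{\det(R_{j+1}^*R_{j+1})}{\det(R_j^*R_j)}=1-\|B_j^*w\|^2\le1-\frac{\log n}{2m}.$$
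The product of these $p$ ratios tends to zero, which contradicts the lower bound. ∎

## References

[1] J. D. Blanchard, M. Cermak, D. Hanle, and Y. Jing, "Greedy algorithms for joint sparse recovery," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[2] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 27, 2009; and "Normalized iterative hard thresholding: guaranteed stability and performance," *IEEE J. Sel. Topics Signal Process.*, vol. 4, 2010.

[3] S. Foucart, "Hard thresholding pursuit: an algorithm for compressive sensing," *SIAM J. Numer. Anal.*, vol. 49, 2011; and "Recovering jointly sparse vectors via hard thresholding pursuit," in *Proc. SAMPTA*, 2011.

[4] D. Needell and J. A. Tropp, "CoSaMP: iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.*, vol. 26, 2009.

[5] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inform. Theory*, vol. 58, 2012.

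[6] J. D. Blanchard and M. E. Davies, "Recovery guarantees for rank aware pursuits," *IEEE Signal Process. Lett.*, vol. 19, 2012.

[7] K. Lee, Y. Bresler, and M. Junge, "Subspace methods for joint sparse recovery," *IEEE Trans. Inform. Theory*, vol. 58, 2012.

[8] R. Gribonval, H. Rauhut, K. Schnass, and P. Vandergheynst, "Atoms of all channels, unite! Average case analysis of multi-channel sparse recovery using greedy algorithms," *J. Fourier Anal. Appl.*, vol. 14, 2008.

[9] Y. C. Eldar and H. Rauhut, "Average case analysis of multichannel sparse recovery using convex relaxation," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

[10] K. S. Kim and S.-Y. Chung, "Greedy subspace pursuit for joint sparse recovery," arXiv:1601.07087.

[11] C. Cartis and A. Thompson, "A new and improved quantitative recovery analysis for iterative hard thresholding algorithms in compressed sensing," *IEEE Trans. Inform. Theory*, vol. 61, 2015.

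[12] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inform. Theory*, vol. 57, 2011.

[13] D. L. Donoho, I. Johnstone, and A. Montanari, "Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising," *IEEE Trans. Inform. Theory*, vol. 59, 2013.

[14] G. Reeves, J. Xu, and I. Zadik, "All-or-nothing phenomena: from single-letter to high dimensions," in *Proc. CAMSAP*, 2019.

[15] A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein, and I. Zadik, "The Franz–Parisi criterion and computational trade-offs in high dimensional statistics," in *Proc. NeurIPS*, 2022.

[16] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," in *Proc. COLT*, 2020.

[17] A. Montanari and Y. Wu, "Statistically optimal first order algorithms: a proof via orthogonalization," arXiv:2201.05101.

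[18] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Comm. Math. Phys.*, vol. 325, 2014.

[19] G. Li and Y. Wei, "A non-asymptotic distributional theory of approximate message passing for sparse and robust regression," arXiv:2401.03923.

[20] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[21] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Review*, vol. 53, 2011.

[22] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, vol. 18, 1995.

[23] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
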